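# Sparsity-based Defense for Arbitrary Classifiers: The Price of a Deterministic Front End

Claude

*Autonomous unpublished manuscript*

**Abstract.** A front end is a fixed pre-processing map placed before a conventionally trained classifier. Sparsifying front ends are known to attenuate attacks on random linear classifiers. We determine what a deterministic front end can do for arbitrary classifiers. For every distribution of $K$-sparse data in $\mathbb R^N$ and every $2\le p\le\infty$, we construct one front end, without using labels, that serves all tasks at once. If a task can be solved robustly at $\ell_p$ radius $R$, then ordinary training behind this front end solves it almost as well under white box attacks of radius $\Omega\big(R/(K\log N)^{1-1/p}\big)$. For $\ell_2$ attacks, the loss $\sqrt{K\log N}$ is quadratically smaller than the previous bound, and is optimal up to a constant in every orthonormal basis for a wide range of $K$. The exponent $1-1/p$ is optimal for every $p$. The proof reduces the protection of all classifiers to the protection of a linear classifier with random weights.

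## I. Introduction

Adversarial training has to be repeated for every task. It would be more convenient to remove perturbations once, in a front end, and then train any classifier on clean data. Thresholding, compression and tokenization are all candidates for this role. They are deterministic, they do not depend on the labels, and a white box adversary can evaluate them exactly.

Marzi, Gopalakrishnan, Madhow and Pedarsani [1] gave a theoretical basis for this approach. For data that are $K$-sparse in a localized basis of $\mathbb R^N$, they showed that retaining $K$ coefficients reduces the effect of an $\ell_\infty$ attack by a factor of about $K/N$. Their classifier is linear with i.i.d. weights, and the attack must be too weak to change the retained coefficients. The question behind their work is how much robustness a front end can supply to an arbitrary classifier trained on an arbitrary task.

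Some tasks admit no robust classifier at all, so the answer has to be relative. We compare the radius $R$ that a task allows with the radius $\epsilon$ that the front end delivers, and call the ratio $R/\epsilon$ the *price* of the front end.

The natural way to preserve every task is to quantize the data into cells of diameter below $R$. This costs a factor of order at least $K$, even for Euclidean attacks. We show that much wider cells can preserve every task. The key quantity is the ensemble-averaged white box distortion of [1], evaluated on nonlinear features instead of pixels.

**Contributions:**

- We show that the white box distortion of a random linear classifier bounds the probability that any attack changes the output of a suitable vector quantizer (Proposition 1). It follows that any $m$ Lipschitz classifiers can share a front end at price $O(m^{1-1/p})$, in any dimension (Theorem 1).
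- Our main result is a single deterministic front end that serves all tasks at price $O((K\log N)^{1-1/p})$ (Theorem 2). It needs no assumption on the basis, the classifier or the signal-to-noise ratio.
- We prove converses for all deterministic front ends (Theorems 3 and 4). The Euclidean price is $\Theta(\sqrt{K\log N})$ in every basis when $(\log_2N)^3\le K\le\sqrt N$. The $\ell_\infty$ price is $K$, up to logarithms, in every basis. In this sense, the factor $K/N$ of [1] is the value of sparsity for arbitrary classifiers.

Our results are information-theoretic. The front end of Theorem 2 depends on the data distribution, and we do not claim that it can be computed efficiently.

## II. Related Work

The analysis of [1] was extended to neural networks through a locally linear model in [2]. Many empirical pre-processing defenses were broken in [3], and limitations of pixel discretization were studied in [4]. Our converses cover every deterministic map.

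The closest work is by Głuch and Urbanke [5]. They make an accurate classifier robust by voting within the cells of a padded partition [6]. The price, in $\ell_2$, is the doubling dimension $D$ of the data, which is $O(K\log N)$ for sparse data. We reduce $D$ to $\sqrt{D\log D}$, and $K\log N$ to $\sqrt{K\log N}$. For $p=\infty$, padded partitions already give the order in Theorem 2, and our contribution is the converse.

Randomized smoothing [7], [8] relies on noise that the adversary does not see. Similarly, separating partitions (see [9]) protect a pair of points chosen before the partition is drawn. Here the adversary knows the partition, so an entire ball must lie in one cell.

Our quantizer is the Poisson functional representation of Li and El Gamal [10]. When the features are the Euclidean coordinates, it plays the role of the spherical cubes of Kindler, O'Donnell, Rao and Wigderson [11]. Lemma 1 is a known type of regularization, due to Lasry and Lions [12] for $p=2$, and its envelope proof follows the approach of Azagra and Mudarra [13]. Sampling tasks from a hardest distribution is an idea from private query release [14].

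## III. Problem Formulation

### A. Preliminaries

Fix $N\ge2$ and $2\le p\le\infty$. We write $\|\cdot\|$ for the $\ell_p$ norm on $\mathbb R^N$ and $B(x,r)$ for its closed balls. The letters $c,C$ denote positive absolute constants, and $c_\delta,C_\delta$ depend only on $\delta$.

The data $x$ have law $\mu$, supported on a set $X$ of vectors that are $K$-sparse in an orthonormal basis $\Psi=[\psi_1,\dots,\psi_N]$. We take $X$ to be finite, as for digital signals. No bound depends on its size or diameter.

For a partition $P$ of $X$, let $P(x)$ be the cell of $x$, and let $\Pi_Pf$ be the $\mu$-average of $f$ on each cell. Draw $x\sim\mu$, and draw $\hat x$ from $\mu$ conditioned on $P(x)$. Define
$$
\operatorname{cut}_r(P)=\Pr\big(B(x,r)\cap X\not\subseteq P(x)\big),\qquad \operatorname{osc}_P(f)=\mathbb E|f(x)-f(\hat x)|.
$$
Write $\|f\|_\mu=\mathbb E|f(x)|$. For every function $u$ that is constant on cells,
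$$
\|f-\Pi_Pf\|_\mu\le\operatorname{osc}_P(f)\le2\|f-u\|_\mu. \tag{1}
$$

### B. System Model

A *task* is a joint law of $x\sim\mu$ and a label $y\in\{\pm1\}$. For $h:\mathbb R^N\to\{\pm1\}$, define
$$
\operatorname{err}_\epsilon(h)=\Pr\big(h(x+e)\ne y\text{ for some }\|e\|\le\epsilon\big),\qquad \mathrm{OPT}_R=\inf_h\operatorname{err}_R(h).
$$
The participants move in the following order.

- The *defense* chooses a front end $F$, which may be any map defined on $\mathbb R^N$. It knows $\mu$, $\epsilon$ and $R$, but not the task.
- The *learner* is given a task and chooses a classifier $g$ on the outputs of $F$. We call $g$ *trained* if it minimizes the clean error $\operatorname{err}_0(g\circ F)$.
- The *adversary* knows $F$, $g$, $x$ and $y$. The resulting error is $\operatorname{err}_\epsilon(g\circ F)$.

## IV. Quantization-based Defense

### A. Pre-processing Function

Our building block quantizes a feature map $\Phi:\mathbb R^N\to\mathbb R^m$ that is bounded on bounded sets. Fix $\sigma>0$, and let $\gamma_x$ be the density of $\mathcal N(\Phi(x),\sigma^2I)$. Draw a Poisson process $\{(z_j,s_j)\}$ of unit intensity on $\mathbb R^m\times(0,\infty)$, and set
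$$
Q(x)=z_j,\quad\text{where } j\text{ minimizes } s_j/\gamma_x(z_j).
$$
Ties are broken by any fixed rule. The process is a codebook: once it is drawn, $Q$ is deterministic and can be made public.

### B. White Box Attack

Consider a linear classifier on the features, with weights $w\sim\mathcal N(0,I_m)$. In the spirit of [1], its ensemble-averaged white box distortion is
$$
\Delta_r(\Phi,x)=\mathbb E_w\sup_{\|e\|\le r}w^T\big(\Phi(x+e)-\Phi(x)\big).
$$
This one quantity controls the attacks on every classifier placed after $Q$.

**Proposition 1.** *For every $x$ and $r$, we have $Q(x)\sim\mathcal N(\Phi(x),\sigma^2I)$ and*
$$
\Pr\big(Q\text{ is not constant on }B(x,r)\big)\le4\Delta_r(\Phi,x)/\sigma .
$$

*Proof.* Let $T=(\Phi(B(x,r))-\Phi(x))/\sigma$, $\omega=\Delta_r(\Phi,x)/\sigma$ and $\rho=\sup_{u\in T}\|u\|_2$. Since $0\in T$, we have $\omega\ge\rho/\sqrt{2\pi}$.

Let $\gamma^+$ and $\gamma^-$ be the supremum and infimum of $\gamma_{x'}$ over $x'\in B(x,r)$. At the point $\Phi(x)+\sigma w$, the ratios $\gamma_{x'}/\gamma_x$ are the numbers $\exp(w^Tu-\|u\|_2^2/2)$ with $u\in T$. The function $w\mapsto\sup_{u\in T}w^Tu$ is $\rho$-Lipschitz and has mean $\omega$. Gaussian concentration and Jensen's inequality give, respectively,
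$$
\int\gamma^+\le e^{\omega+\rho^2/2},\qquad \int\gamma^-\ge e^{-\omega-\rho^2/2}.
$$
In particular, each region $\{s\le t\gamma^+(z)\}$ has finite volume $t\int\gamma^+$, so the minimum defining $Q$ is attained.

Call $j$ *dominant* if $s_j/\gamma^-(z_j)<s_k/\gamma^+(z_k)$ for all $k\ne j$. There is at most one dominant point, and if it exists then $Q=z_j$ throughout the ball. By Mecke's formula, it exists with probability
$$
\iint\exp\Big(-\frac{s\int\gamma^+}{\gamma^-(z)}\Big)\,ds\,dz=\frac{\int\gamma^-}{\int\gamma^+}\ge e^{-2\omega-2\pi\omega^2}\ge1-4\omega .
$$
The same computation with $r=0$, integrating over $s$ only, shows that $Q(x)$ has density $\gamma_x$. ∎

## V. Analytical Results

### A. Finitely Many Classifiers

**Theorem 1.** *Let $f_1,\dots,f_m:\mathbb R^N\to\mathbb R$ be $1$-Lipschitz, and let $r,\sigma>0$. There is a random map $Q:\mathbb R^N\to\mathbb R^m$ such that, for every $x$ and $i$,*
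$$
\mathbb E|Q_i(x)-f_i(x)|\le2\sigma,\qquad \Pr\big(Q\text{ is not constant on }B(x,r)\big)\le16\,m^{1-1/p}\,\frac r\sigma .
$$

*Remark.* Rounding each function separately costs a factor $m$. So can applying Proposition 1 directly, because the adversary may be able to move $m$ rough functions independently. After smoothing, they are no more vulnerable to a random linear readout than $m$ raw pixels.

*Proof.* We use the following regularization.

**Lemma 1.** *Let $p<\infty$ and let $f$ be $1$-Lipschitz. There is a smooth $1$-Lipschitz function $\phi$ with $|\phi-f|\le\sigma$ and*
$$
|\phi(x+e)-\phi(x)-\nabla\phi(x)^Te|\le(p-1)\|e\|^2/\sigma\quad\text{for all }x,e.
$$

*Proof.* Put $D_eh(x)=h(x+e)+h(x-e)-2h(x)$ and $A=2(p-1)/\sigma$. The uniform smoothness inequality for $\ell_p$ [15] states that $D_e\|\cdot\|^2\le2(p-1)\|e\|^2$. Define
$$
f^-(x)=\sup_v\Big\{f(v)-\frac{\|x-v\|^2}{\sigma}\Big\}-\frac\sigma4,\qquad f^+(x)=\inf_v\Big\{f(v)+\frac{\|x-v\|^2}{\sigma}\Big\}+\frac\sigma4 .
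$$
Both functions are $1$-Lipschitz, and $f-\sigma/4\le f^-\le f\le f^+\le f+\sigma/4$. Suprema preserve lower bounds on $D_e$, and infima preserve upper bounds. Hence $D_ef^-\ge-A\|e\|^2$ and $D_ef^+\le A\|e\|^2$.

Let $\mathcal H$ consist of the $1$-Lipschitz functions $h\le f^+$ that satisfy $D_eh\ge-A\|e\|^2$ for all $e$. This class contains $f^-$, and it contains its own pointwise supremum $\phi_0$. For fixed $e$, the function
$$
\tfrac12\big(\phi_0(\cdot+e)+\phi_0(\cdot-e)-A\|e\|^2\big)
$$
also belongs to $\mathcal H$, since the bound on $D_ef^+$ places it below $f^+$. It is therefore at most $\phi_0$. Thus $|D_e\phi_0|\le A\|e\|^2$.

Convolving $\phi_0$ with a narrow smooth probability density preserves this bound and the Lipschitz constant. Taylor's formula completes the proof. ∎

Let $\theta=m^{1-1/p}r/\sigma$. If $p>2+\log m$, take $\Phi=(f_1,\dots,f_m)$. Then $\Delta_r(\Phi,x)\le mr\le3\theta\sigma$.

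Otherwise, take $\Phi=(\phi_1,\dots,\phi_m)$ from Lemma 1. Let $q=p/(p-1)\le2$, so that $\|\nabla\phi_i\|_q\le1$. Then
$$
\mathbb E\Big\|\sum_iw_i\nabla\phi_i\Big\|_q^q\le\sum_{j}\Big(\sum_i|\partial_j\phi_i|^2\Big)^{q/2}\le\sum_{i,j}|\partial_j\phi_i|^q\le m .
$$
Adding the Taylor remainders gives
$$
\frac{\Delta_r(\Phi,x)}\sigma\le\frac{m^{1/q}r}{\sigma}+\frac{(p-1)mr^2}{\sigma^2}=\theta+(p-1)m^{2/p-1}\theta^2 .
$$
The coefficient of $\theta^2$ is at most $3$ if $p\le4$, and at most $(1+\log m)/\sqrt m\le2$ if $p>4$.

In all cases $\Delta_r(\Phi,x)\le4\theta\sigma$ when $\theta\le1$, and the probability bound is trivial when $\theta>1$. Both claims now follow from Proposition 1. ∎

### B. One Front End for All Tasks

**Theorem 2.** *Let $0<\delta<1$, and suppose that*
$$
R\ge C_\delta\,(K\log N)^{1-1/p}\,\epsilon .
$$
*For every $\mu$ there is a deterministic front end $F:\mathbb R^N\to X$ with the following properties.*

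1. *With probability at least $1-\delta$ over $x\sim\mu$, the map $F$ is constant on $B(x,\epsilon)$.*
2. *For every task, $\min_g\operatorname{err}_0(g\circ F)\le\mathrm{OPT}_R+\delta$.*

*Consequently, attacks add at most $\delta$ to the error of any classifier, and every trained classifier for every task satisfies*
$$
\operatorname{err}_\epsilon(g\circ F)\le\mathrm{OPT}_R+2\delta .
$$
*The same holds for any finite $X$ of doubling dimension at most $D$, where $D\ge2$, with $D\log D$ in place of $K\log N$.*

*Remarks.*

1. The constant $C_\delta$ is polynomial in $1/\delta$. Orthogonality of $\Psi$ is not used.
2. In the setting of [1], attacks are $\ell_\infty$-bounded and $\|\psi_k\|_1\le M$. Two data points then satisfy $\|x-x'\|_2\le M\sqrt{2K}\,\|x-x'\|_\infty$. We can therefore compose the $\ell_\infty$ nearest-point map with the partition built below for $p=2$. This withstands attacks of size $\Omega(R/(MK\sqrt{\log N}))$ on every task that is robust at *Euclidean* radius $R$, a weaker requirement than robustness at $\ell_\infty$ radius $R$.

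*Proof.* It suffices to obtain $120\delta$ in place of $\delta$ when $1/\delta$ is an integer. Put $r=2\epsilon\le R$, and let $\mathcal F$ be the polytope of $(1/R)$-Lipschitz functions $X\to[-1,1]$. We will find a partition $P^*$ with
$$
\operatorname{cut}_r(P^*)\le120\delta,\qquad \sup_{f\in\mathcal F}\operatorname{osc}_{P^*}(f)\le120\delta. \tag{2}
$$

*From the partition to the front end.* Let $F$ find a nearest point of $X$ and output a fixed representative of its cell. A nearest point to $x+e$ lies in $B(x,r)$, which gives property 1.

For any classifier $h$, the clipped signed distance
$$
f(x)=h(x)\min\{1,\ \operatorname{dist}(x,\{h\ne h(x)\})/R\}
$$
belongs to $\mathcal F$. It equals $y$ except with probability at most $\operatorname{err}_R(h)$. When $f(x)=y$, the sign of $\Pi_{P^*}f(x)$ can be wrong only if $|f(x)-\Pi_{P^*}f(x)|\ge1$. Property 2 follows from (1), (2) and Markov's inequality.

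*Localization.* We use the padded partition theorem [6], [5]. If a finite metric space has doubling dimension at most $D\ge1$, then for every $\Lambda$ it has a random partition into sets of diameter at most $\Lambda$ that splits each ball of radius $r$ with probability at most $CDr/\Lambda$. Take $\Lambda=CDR/\delta$, and fix an outcome with $\operatorname{cut}_r\le\delta$.

Each cell can be covered by $e^d$ sets of diameter at most $\delta R$, where $d=O(D\log(D/\delta))$. Sparse data lie in at most $N^K$ subspaces of dimension $K$, so a subset of diameter $\Lambda$ is covered by $(CN\Lambda/s)^K$ sets of diameter $s\le\Lambda$. In that case we may take $D=O(K\log N)$ and $d=O(K\log(N/\delta))$.

We treat each cell separately, with its conditional measure. It thus remains to prove (2), with $119\delta$ in place of $120\delta$, when $X$ itself has such a cover. For $C_\delta$ large, the hypothesis ensures that
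$$
32\,m^{1-1/p}\,r\le\delta^5R,\qquad\text{where } m=\lceil d/\delta^2\rceil. \tag{3}
$$
We first find a random partition that is good for each $f$, and then remove the randomness.

**Lemma 2.** *There is a random partition $P$ with $\mathbb E\operatorname{cut}_{2r}(P)\le\delta^4$ and $\mathbb E\operatorname{osc}_P(f)\le10\delta$ for every $f\in\mathcal F$.*

*Proof.* The laws of partitions that satisfy the first condition form a compact convex set, and $\operatorname{osc}_P(f)$ is convex in $f$. By the minimax theorem, it suffices to fix a law $\pi$ on the vertices of $\mathcal F$ and obtain the second condition on average over $f\sim\pi$.

Sample $f_1,\dots,f_m$ independently from $\pi$, and extend them to $\mathbb R^N$ with the same Lipschitz constant. Apply Theorem 1 to the functions $Rf_i$, with $\sigma=\delta R$ and radius $2r$. Let $P$ consist of the level sets of $Q$ in $X$. By (3), $\mathbb E\operatorname{cut}_{2r}(P)\le\delta^4$.

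Define
$$
\rho(x,x')=\mathbb E_{f\sim\pi}|f(x)-f(x')|,\qquad\hat\rho(x,x')=\frac1m\sum_i|f_i(x)-f_i(x')| .
$$
Choose one point in each set of the cover. Replacing $x,x'$ by their representatives changes each of $\rho,\hat\rho$ by at most $2\delta$. Hoeffding's maximal inequality over the $e^{2d}$ pairs of representatives gives
$$
\mathbb E\max_{x,x'}(\rho-\hat\rho)\le4\delta+2\sqrt{d/m}\le6\delta .
$$
Given the sample and $Q$, both $x$ and $\hat x$ have law $\mu$, and $Q(x)=Q(\hat x)$. Theorem 1 therefore yields $\mathbb E\hat\rho(x,\hat x)\le4\delta$. Hence $\mathbb E\,\mathbb E_{f\sim\pi}\operatorname{osc}_P(f)=\mathbb E\rho(x,\hat x)\le10\delta$. ∎

An individual outcome of $P$ may still destroy some tasks, and $\mathcal F$ is too large for a union bound. We instead sample cells independently, and use $P$ itself to bound the complexity of $\mathcal F$.

**Lemma 3.** *There is a partition $P^*$ with $\operatorname{cut}_r(P^*)+\sup_{f\in\mathcal F}\operatorname{osc}_{P^*}(f)\le119\delta$.*

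*Proof.* Put $k=1/\delta$ and $\tau=k^2$. Let $P'$ be the common refinement of $k$ independent copies of $P$, so that $\mathbb E\operatorname{cut}_{2r}(P')\le\delta^3$. For $f\in\mathcal F$, let $\tilde f=\mathbb E_P\Pi_Pf$. By (1),
$$
\|f-\tilde f\|_\mu\le10\delta,\qquad\mathbb E\operatorname{osc}_{P'}(\tilde f)\le2\,\mathbb E\operatorname{osc}_P(f)+2\|f-\tilde f\|_\mu\le40\delta. \tag{4}
$$

Form a multiset $\mathcal A$ by including each nonempty $A\subseteq X$ an independent Poisson number of times, with mean $\tau\Pr(A\in P')$. Let $A^\circ=\{x\in X:B(x,r)\cap X\subseteq A\}$. Let $P^*$ be the partition generated by the sets $A^\circ$, for $A\in\mathcal A$.

If $A^\circ$ splits $B(x,r)\cap X$, then $x\in A$ and $B(x,2r)\cap X\not\subseteq A$. Therefore
$$
\mathbb E\operatorname{cut}_r(P^*)\le\tau\,\mathbb E\operatorname{cut}_{2r}(P')\le\delta .
$$

For each copy of $A$, let $x_A,x_A'$ be independent samples from $\mu$ conditioned on $A$. Averaging over these samples, define
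$$
L_A(f)=\mu(A)\,\mathbb E|\tilde f(x_A)-\tilde f(x'_A)|,\qquad u_f=\frac1\tau\sum_{A\in\mathcal A}\mathbb E[\tilde f(x_A)]\,\mathbf 1_{A^\circ}.
$$
The function $u_f$ is constant on the cells of $P^*$. With $n=\sum_{A\in\mathcal A}\mathbf 1_{A^\circ}$,
$$
\|\tilde f-u_f\|_\mu\le\|1-n/\tau\|_\mu+\frac1\tau\sum_{A\in\mathcal A}L_A(f). \tag{5}
$$
Each $n(x)$ is Poisson with mean $\tau(1-\beta(x))$, where $\|\beta\|_\mu\le\delta^3$. So the first term has mean at most $\tau^{-1/2}+\delta^3\le2\delta$. For fixed $f$, the second term has mean at most $40\delta$, by (4). We need this bound uniformly in $f$.

The difference of two independent copies of $\mathcal A$ is a Poisson multiset $\mathcal B$ of twice the intensity, carrying independent uniform signs $\xi_A$. We use the contraction principle [16]: applying $1$-Lipschitz functions to the coefficients does not increase the expected supremum of a family of signed sums. Symmetrization, Jensen's inequality and contraction give
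$$
\begin{aligned}
\mathbb E\sup_f\Big(\sum_{\mathcal A}L_A(f)-\mathbb E\sum_{\mathcal A}L_A(f)\Big)
&\le\mathbb E\sup_f\sum_{\mathcal B}\xi_A\,\mu(A)\,|\tilde f(x_A)-\tilde f(x_A')|\\
&\le2\,\mathbb E\sup_f\sum_{\mathcal B}\xi_A\,\mu(A)\,\tilde f(x_A)\\
&\le2\,\mathbb E\sum_{H\in P}\Big|\sum_{A\in\mathcal B:\,x_A\in H}\xi_A\,\mu(A)\Big| .
\end{aligned}
$$
In the last line $P$ is an independent copy. That step holds because $\tilde f$ is the average of $\Pi_Pf$, which is constant on the cells of $P$ and bounded by $1$.

The pairs $(A,x_A)$ form a Poisson process, with intensity $2\tau\Pr(A\in P')\mu(x)/\mu(A)$ at $(A,x)$ for $x\in A$. Split each inner sum into two parts.

- The terms with $\mu(A)\le\mu(H)$ have mean zero and total variance at most $2\tau\mu(H)^2$. Summed over $H$, they contribute at most $\sqrt{2\tau}$.
- The remaining terms contribute at most $2\tau\Pr\big(\mu(P'(x))>\mu(P(x))\big)$. On this event, $P(x)$ is strictly the lightest of $k+1$ independent, identically distributed cells. The contribution is thus at most $2\tau/(k+1)$.

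The expected uniform deviation is therefore at most $7\delta\tau$. By (4) and (5),
$$
\mathbb E\sup_f\|f-u_f\|_\mu\le(10+2+40+7)\delta=59\delta .
$$
By (1), $\mathbb E\sup_f\operatorname{osc}_{P^*}(f)\le118\delta$, so some outcome satisfies the lemma. ∎

This proves (2) and the theorem. ∎

### C. Limits of Every Deterministic Front End

**Theorem 3.** *Let $0<\delta<1/2$, and let $G$ be any of the following:*

- *(a) $G=\sqrt K$, for any basis and any $p$;*
- *(b) $G=K/\sqrt{\log N}$, for any basis and $p=\infty$;*
- *(c) $G=K^{1-1/p}$, if the span of some $K$ basis vectors contains at least $K/2$ nonzero vectors with disjoint supports.*

*If $\epsilon\le R\le c_\delta G\epsilon$, there is a law $\mu$ on $K$-sparse vectors with the following property. For every front end $F$, there is a task with $\mathrm{OPT}_R\le\delta$ on which every trained classifier has*
$$
\operatorname{err}_\epsilon(g\circ F)\ge1/2-\delta .
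$$

*Remark.* Case (c) includes the pixel, Haar and Walsh–Hadamard bases. In every case, the robust error at most $\delta$ is attained by a linear classifier.

*Proof.* The idea is that informative cells are small, and most points of a small cell lie near many other cells.

Given $F$ and $0<a\le1/3$, put $J=\lceil a^{-1}\log(2/a)\rceil$. A *cell* now means a level set of $F$ in $X$. Call $x\in X$ *trapped* if $B(x,\epsilon)$ meets at most $J$ cells.

**Lemma 4.**

*(i) Let $\nu$ be uniform on a convex body $\Omega$ whose diameter in a norm $\|\cdot\|_*$ is at most $\Lambda$, where $\Lambda\ge\epsilon$. Let $x(\cdot)$ be a Borel map into $X$, defined almost everywhere on $\Omega$, with $\|x(z)-x(z')\|\le\|z-z'\|_*+\epsilon/2$. For each cell $o$, let $E_o$ be a Borel set that is mapped into $o$ and has $\nu(E_o)\le\theta$. Then*
$$
\sum_o\nu\{z\in E_o:x(z)\text{ is trapped}\}\le J\,\theta^{\epsilon/(4\Lambda)} .
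$$

*(ii) Cells of total mass at most $3a$ can be marked with signs so that the following holds. For any task whose label equals the mark on marked cells, every trained classifier is fooled at all untrapped points, outside a set of mass at most $3a$.*

*Proof.* (i) Put $\lambda=\epsilon/(4\Lambda)$. Let $E'_o$ be the trapped part of $E_o$, and let $E''_o=(1-\lambda)E'_o+\lambda\Omega\subseteq\Omega$. Every point of $E_o''$ is within $\epsilon/4$ of $E'_o$.

If a point lies in several of the sets $E''_o$, then one trapped data point is within $\epsilon$ of all the corresponding cells. So no point lies in more than $J$ of them. By the Brunn–Minkowski inequality,
$$
J\ge\sum_o\nu(E''_o)\ge\sum_o\nu(E'_o)^{1-\lambda}\ge\theta^{-\lambda}\sum_o\nu(E'_o).
$$

(ii) Mark each cell independently, with $+1$ with probability $a$ and with $-1$ with probability $a$. An untrapped point fails to have both marks within distance $\epsilon$ with probability at most $2(1-a)^J\le a$. For some outcome, the marked mass and the mass of these failures total at most $3a$.

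A trained classifier must output the mark on a marked cell. At every other untrapped point, the adversary can therefore produce either output. ∎

We may assume $K\ge5$, by decreasing $c_\delta$. We first construct a linear map $W$ from some $\mathbb R^m$ into the span $V$ of $K$ basis vectors, and a number $\Lambda_0\ge1$, such that
$$
\|z\|_\infty\le\|Wz\|,\qquad m/\Lambda_0\ge cG,
$$
and $\Omega=\{z\in[-1,1]^m:\|Wz\|\le\Lambda_0\}$ fills at least half of the cube.

In case (c), take the normalized disjointly supported vectors as the columns of $W$, and let $\Lambda_0=m^{1/p}$.

For the other cases, John's theorem gives a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $V$, with unit vectors $u_i$ and weights $\alpha_i>0$, such that $|\langle u_i,x\rangle|\le\|x\|$ and $\sum_i\alpha_iu_i\otimes u_i=I$. The restricted invertibility theorem [17] states that a matrix $U$ with $n$ unit columns has $\lfloor n/(4\|U\|_{\mathrm{op}}^2)\rfloor$ columns whose least singular value is at least $1/2$. Repeating $u_i$ exactly $\lfloor t\alpha_i\rfloor$ times, for large $t$, we obtain $m=\lfloor K/5\rfloor$ such vectors.

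Let $W$ be the pseudoinverse of $x\mapsto(\langle u_i,x\rangle)_{i\le m}$. Then $\|z\|_\infty\le\|Wz\|\le2\|z\|_2$, so $\Lambda_0=2\sqrt m$ works in case (a). In case (b), every row of $W$ has Euclidean norm at most $2$. By Hoeffding's inequality, $\Lambda_0=\sqrt{8\log(4N)}$ works.

*The data.* Put $a=\delta/8$, and rescale so that $R=a$. Let $z$ have the uniform law $\nu$ on $\Omega$. Round it to a point $\bar z$ of a fine grid, preserving coordinate signs, so that $\|W(z-\bar z)\|\le\epsilon/4$. Let $\mu$ be the law of $x(z)=W\bar z$.

Consider the labels $y_i=\operatorname{sgn}z_i$. By the Hahn–Banach theorem, $Wz\mapsto z_i$ extends to a functional of norm at most $1$ on $\mathbb R^N$. Its sign has robust error at radius $R$ at most $\nu(|z_i|\le2a)\le4a$.

*Heavy cells.* Call a cell heavy if its mass exceeds $2e^{-a^2m/2}$, and light otherwise. Under the uniform law on the cube, the $y_i$ are independent signs, and a heavy cell has probability $\kappa\ge e^{-a^2m/2}$. By Jensen's inequality for the exponential moment, a sum of $m$ independent signs has conditional mean at most $\sqrt{2m\log(1/\kappa)}$ on such an event. Hence $\sum_i|\mathbb E[y_i\mid o]|\le am$ for every heavy cell $o$.

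Averaging over $i$, we find an index for which every classifier errs within the heavy cells on mass at least $(\mu(\text{heavy})-a)/2$.

*Light cells.* Apply Lemma 4(i) with $\|z\|_*=\|Wz\|$ and $\Lambda=2\Lambda_0$. The trapped mass in light cells is at most
$$
2J\exp\big(-a^2m\epsilon/(16\Lambda_0)\big).
$$
This is at most $a$ when $c_\delta$ is small, since $\epsilon\ge a/(c_\delta G)$.

Label the marked cells of Lemma 4(ii) by their marks, and all other points by $y_i$. Then $\mathrm{OPT}_R\le7a\le\delta$. Every trained classifier has attacked error at least
$$
\Big(\frac{\mu(\text{heavy})-a}2-3a\Big)+\big(\mu(\text{light})-4a\big)\ge\frac12-8a .\qquad∎
$$

### D. Exact Order for Euclidean Attacks

Theorem 3 uses a single subspace. Allowing the support to vary shows that, for $p=2$, the logarithm in Theorem 2 is also necessary.

**Theorem 4.** *Let $p=2$ and $0<\delta<1/2$. Let $N$ be sufficiently large in terms of $\delta$, and let $(\log_2N)^3\le K\le\sqrt N$. Suppose that*
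$$
\epsilon\le R\le c_\delta\sqrt{K\log N}\,\epsilon .
$$
*In every orthonormal basis there is a law $\mu$ on $K$-sparse vectors such that every front end admits a task with $\mathrm{OPT}_R\le\delta$ on which every trained classifier has attacked error at least $1/10$.*

*Proof.* By rotation invariance we may use the standard basis. Put $n=\lfloor K/2\rfloor$, $k=\lfloor\frac12\log_2N\rfloor$ and $a=\delta/20$. Then $n2^k\le N$ and $k^3\le n$. Rescale so that $R=a\sqrt k$.

*The data.* Take $n$ disjoint blocks of coordinates, each indexed by $\{\pm1\}^k$. Represent a point $(1-s)u+su'$ on an edge of this cube by $(1-s)\mathbf e_u+s\mathbf e_{u'}$, where the $\mathbf e_u$ are the coordinate vectors of the block.

In each block, independently choose a uniform point on a uniform edge. Round it toward its nearest vertex on a grid fine enough that the total displacement is at most $\epsilon/4$. This defines a $K$-sparse vector $x$ and its law $\mu$. Let $\zeta(x)\in[-1,1]^{kn}$ list the represented points, and let $v(x)\in\{\pm1\}^{kn}$ list their nearest vertices. The vector $v(x)$ is uniform.

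*The tasks.* For $b\in\{\pm1\}^{kn}$, let $y_b=\operatorname{sgn}(b^Tv(x))$, with $\operatorname{sgn}0=1$.

Consider two data points whose restrictions to a block are at distance $t$. If their edges share a vertex, the block changes $b^T\zeta$ by at most $4t$. Otherwise $t\ge1$, and the change is at most $2k$. Summing over blocks, we see that $\|x-x'\|\le2R$ implies
$$
|b^T(\zeta(x)-\zeta(x'))|\le8\sqrt n\,R+8kR^2\le16a\sqrt{kn}.
$$
The variable $b^T(\zeta-v)$ has mean zero and variance at most $n$. By Chebyshev's inequality and the central limit theorem, for large $N$ we have
$$
|b^T(\zeta-v)|\le a\sqrt{kn}\quad\text{and}\quad|b^Tv|>17a\sqrt{kn}
$$
except with probability $16a$. So evaluating $\operatorname{sgn}(b^T\zeta)$ at a nearest data point has robust error at most $16a$ at radius $R$.

Fix $F$, and fix a trained classifier for each $y_b$. If one of them has clean error at least $1/10$, we are done. Otherwise, call $x$ *good* if it is misclassified for at most a fifth of the vectors $b$. By Markov's inequality, good points have mass at least $1/2$.

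Two good points in the same cell have different labels for at most $2/5$ of the vectors $b$. By the bivariate central limit theorem, this fraction equals $\pi^{-1}\arccos(v^Tv'/(kn))+o(1)$, uniformly in $v,v'$. Hence $v^Tv'>kn/10$. In each cell $o$ that contains a good point, fix one and call its vertex vector $v_o$. Then
$$
v_o^Tv(x)>kn/10\quad\text{for every good }x\in o. \tag{6}
$$

*Random slices.* Let $L$ be a large absolute integer, so that $L\le k$ for large $N$. In each block, choose a path of $L$ edges, with a uniform starting vertex and uniformly random distinct directions. Moving along these paths parametrizes a *slice* by $z\in[0,L]^n$. Before rounding, the parametrization is $\sqrt2$-Lipschitz.

Let $z,z'$ be independent uniform parameters on the same random slice. The resulting data points $x,x'$ are exchangeable, and each has law $\mu$.

Condition on the unrounded version of $x$. The blocks of $v(x')$ remain independent. In block $i$, we obtain $v(x')$ from $v(x)$ by flipping $|z_i-z_i'|+O(1)$ coordinates. At most one of these is the direction of the edge containing $x$, and the others are uniform among the remaining directions. The conditional mean of $|z_i-z_i'|$ is $L/3+O(1)$, because the conditioning reveals about $z_i$ only its distance to the nearest integer. All implied constants here are independent of $L$.

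For good $x\in o$, (6) now gives
$$
\mathbb E\big[v_o^T(v(x')-v(x))\big]=-\frac{2L}{3k}\,v_o^Tv(x)+O(n)\le-n,
$$
once $L$ is large enough. Each block contributes at most $2L$ in absolute value. By Hoeffding's inequality, $v_o^Tv(x')\ge v_o^Tv(x)$ has conditional probability at most $e^{-cn}$.

If $x$ and $x'$ are good points of the same cell, this inequality holds for at least one of their two orderings. Exchangeability therefore yields
$$
\Pr(x,x'\text{ are good and lie in the same cell})\le2e^{-cn}.
$$
By Markov's inequality, outside an event of probability $2e^{-cn/2}$, a good $x$ lies in a cell whose good part fills at most an $e^{-cn/2}$ fraction of the slice.

Apply Lemma 4(i) to these parts on each slice, with $\|\cdot\|_*=\sqrt2\|\cdot\|_2$ and $\Lambda=L\sqrt{2n}$. The mass of good trapped points is at most
$$
2e^{-cn/2}+J\exp(-c'\epsilon\sqrt n)
$$
for an absolute constant $c'>0$. Since $\epsilon\ge a\sqrt k/(c_\delta\sqrt{K\log N})$, this is at most $a$ for large $N$ and small $c_\delta$.

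Finally, modify any $y_b$ on the marked cells of Lemma 4(ii). The resulting task has $\mathrm{OPT}_R\le19a\le\delta$, and every trained classifier has attacked error at least $1/2-4a>1/10$. ∎
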